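# Non-linear Gradient Algorithm with Quantized Regressors: A Divisibility Criterion for Finite-Time Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Lipschitz gradient algorithms estimate one parameter in finite time under persistence of excitation. For a vector of $n$ parameters this is no longer guaranteed. In this paper we consider regressors whose entries switch among finitely many levels, and we show that the possibility of finite-time convergence is decided by the arithmetic of $n$. Let the levels be non-zero integers of both signs without a common factor, and let $d$ be the greatest common divisor of their differences. For all large $n$, finite-time convergence is possible if and only if $n$ is a multiple of $d$, for odd $d$, or of $2d$, for even $d$. In that case a periodic regressor gives the composite algorithm fixed-time stability, and a random one gives finite-time convergence almost surely. For the levels $\pm1$ the criterion is proved for every $n\ge3$.

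## I. Introduction

Consider the estimation of a constant $\theta_0\in\mathbb R^n$ from a regressor $u(t)$ and the output $y(t)=u^T(t)\theta_0$. Rueda-Escobedo and Moreno [1] proposed gradient algorithms driven by fractional powers of the output error. For $n=1$ they obtained finite-time and fixed-time convergence under persistence of excitation. For $n>1$ they obtained asymptotic convergence, together with one class of regressors giving finite-time convergence: those that visit $n$ mutually orthogonal vectors. They left open which other signals have this property.

Later finite-time results use an injective regressor term [2], dynamic extension of the regressor [3], or hybrid resets [4]. For the original algorithm, a piecewise constant regressor leads near the origin to the projection method of Kaczmarz [5], also known as normalized LMS. There too, exact termination is classically obtained from orthogonal excitation [6].

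Orthogonality is a severe requirement when the signal generator has only a few output levels. For the levels $\pm1$ it asks for a Hadamard matrix. These are now known for all multiples of four below 2000, with open orders remaining below 10 000 [7], and an asymptotic form of the Hadamard conjecture has recently been announced [8]. For two levels of different magnitude, orthogonal bases do not exist in almost any dimension (Proposition 1 below).

We show in this paper that an orthogonal basis is not needed. For every finite set of integer levels, and in all large dimensions, we determine when finite-time convergence is possible. The question is whether certain projections have a zero product, a problem that is undecidable for general matrices [9]. The closest result of this type known to us is that of Shi, Li, Johansson and Johansson [10]: pairwise averaging can reach exact consensus precisely when the number of nodes is a power of two. Our construction corrects an approximate solution by means of reserved local exchanges, in the spirit of the absorption methods of design theory [11].

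## II. Motivation and Problem Statement

Write $\lceil z\rfloor^p=|z|^p\operatorname{sign}(z)$. For the algorithms of [1], the error $x=\hat\theta-\theta_0$ satisfies

$$\dot x(t)=-\sum_{p\in\mathbf P}\lceil u^T(t)x(t)\rfloor^{p}\,u(t). \tag{1}$$

Here $\mathbf P$ is a finite set of non-negative exponents, with minimum $p_m$ and maximum $p_M$. We assume $p_m<1$ throughout. If $p_m=0$, solutions are understood in the sense of Filippov.

Since $\|x\|$ never increases, the origin is uniformly stable. It is *globally uniformly finite-time stable* (GUFTS) if every solution vanishes within a time that depends only on the initial error. It is *uniformly fixed-time stable* (UFxTS) if one time serves for all initial errors.

Let $A$ be a finite set of non-zero integers, the *levels*, with $\gcd A=1$. A zero level is excluded because multiples of the coordinate vectors would then form an orthogonal basis.

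**Definition 1.** A *letter* is a vector in $A^n$, and a *word* is a finite sequence of letters. Given $\tau>0$, an *$A$-regressor* is a signal equal to a letter $\mu_k$ on each interval $[(k-1)\tau,k\tau)$, $k\ge1$. △

As observed in [1], one such interval acts on a small error as the projection

$$\Pi_\mu=I-\frac{\mu\mu^T}{\|\mu\|^2}.$$

**Definition 2.** The word $\mu_1,\dots,\mu_\ell$ *annihilates* a vector or a subspace if $\Pi_{\mu_\ell}\cdots\Pi_{\mu_1}$ maps it to zero. It is *annihilating* if it annihilates $\mathbb R^n$. △

The problem is to find the pairs $(A,n)$ for which some $A$-regressor makes (1) GUFTS. When $A$ has at least two elements, put

$$d=\gcd\{a-a':a,a'\in A\},\qquad d^*=\begin{cases}d,& d\text{ odd},\\ 2d,& d\text{ even}.\end{cases}$$

## III. Main Result

Arbitrary levels are treated first. The binary case is stated separately because it can be settled in every dimension. The proofs are given in the Appendices.

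### A. Arbitrary Levels

The first statement turns the observation of [1] into a global criterion.

**Theorem 1.** For any $A$, $n$ and $\tau$, the following are equivalent:

1. Some $A$-regressor makes the origin of (1) GUFTS.
2. If the letters are independent and uniform on $A^n$, then almost surely every solution reaches zero in finite time.
3. There is an annihilating word.

The periodic repetition of an annihilating word makes the origin GUFTS, and UFxTS if $p_M>1$. △

If all levels have the same sign, no two letters are orthogonal, and no annihilating word exists for $n\ge2$ (Appendix II-B). When both signs occur there is still an arithmetic obstruction.

**Theorem 2.** Let $A$ contain levels of both signs and suppose $d^*\nmid n$. Then every product of the $\Pi_\mu$ has rank at least $n-2$, and at least $n-1$ if $d\nmid n$. Consequently, for any $A$-regressor, the sufficiently small errors $x(0)$ that reach zero in finite time lie in a plane, and in a line if $d\nmid n$. △

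The central result is that in high dimension there is no other obstruction.

**Theorem 3.** Let $A$ contain levels of both signs. There are constants $n_0(A)$ and $C(A)$ such that, for $n\ge n_0(A)$, the properties of Theorem 1 hold if and only if $d^*\mid n$. In that case there is an annihilating word of length at most $C(A)n^2$. △

### B. Binary Case

For $A=\{-1,1\}$ we have $d^*=4$, and the threshold can be removed.

**Theorem 4.** For $A=\{-1,1\}$, the properties of Theorem 1 hold if and only if $n\le2$ or $4\mid n$. For $4\mid n$ there is an explicit annihilating word of length at most $n^2/2$. △

Where a Hadamard matrix is available, its rows give a shorter word. The proof of Theorem 4 uses only those of orders 4 and 12, so it also covers the orders at which existence is open.

## IV. Examples

### A. Arbitrary Levels

The following fact is related to the theory of two-level orthogonal matrices [12]. A proof is included in Appendix I.

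**Proposition 1.** Let $A=\{a,a'\}$ with $a+a'\neq0$. If $A^n$ contains $n$ mutually orthogonal letters, then $(a+a')^2-4aa'n$ is a perfect square. △

For $A=\{-1,2\}$, orthogonal excitation thus requires $n$ to be a triangular number. Theorem 3 gives finite-time convergence for every large multiple of 3. For $A=\{-3,1\}$ it gives every large multiple of 8, and for $A=\{-1,1,2\}$ every large $n$.

A threshold depending on $A$ is unavoidable. For $A=\{-1,k,k+1\}$ with $k\ge2$ we have $d^*=1$. A product of two levels is $1$, $-k$, $-k-1$, or at least $k^2$, so a non-empty sum of at most $k$ such products cannot vanish. Hence, for $2\le n\le k$, no two letters are orthogonal and no annihilating word exists.

### B. Binary Case

The table shows the basic step of Theorem 4 for $n=20$. Each entry of $U_j$ and $V_j$ occupies two coordinates of a vector $w_j$.

| $j$ | coordinates 1, 2 | coordinates 3, 4 | $U_j$ | $V_j$ | $\Vert w_j\Vert^2$ |
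|---|---|---|---|---|---|
| 0 | 10, 10 | 0, 0 | 0,0,0,0 | 0,0,0,0 | 200 |
| 1 | 9, 9 | 1, 1 | 1,1,1,1 | 1,1,1,1 | 180 |
| 2 | 8, 8 | 2, 2 | 2,0,0,0 | 2,2,0,0 | 160 |
| 3 | 7, 7 | 3, 1 | 1,1,1,1 | 3,1,1,1 | 140 |
| 4 | 6, 6 | 2, 2 | 2,2,2,0 | 2,2,0,0 | 120 |
| 5 | 5, 5 | 1, 1 | 3,1,1,1 | 3,1,1,1 | 100 |

Afterwards the first two coordinates keep decreasing and the others retrace their path, so $w_{10}=0$. Each step subtracts a letter and lowers the squared norm by $n$, so it is the projection along that letter.

## V. Conclusions

With quantized regressors, the possibility of finite-time and fixed-time estimation in high dimension is determined by the signs of the levels and one divisibility condition. The same criterion describes exact termination of the Kaczmarz method with rows in $A^n$.

The threshold $n_0(A)$ produced by the proof is very large, and small dimensions remain undecided for general $A$. The result for random regressors gives no practical bound on the settling time. Regressors formed by delayed copies of one input are not covered by the construction.

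## Appendix I. Products of Projections

We write $e_l$ for the coordinate vectors, $v(l)$ for the entries of $v$, and $\mathbf 1$ for a vector of ones.

**Proposition 2.**

(i) Suppose that for each $i$ some word annihilates the subspace $D_i$ and has all its letters orthogonal to $D_l$ for $l>i$. Then the concatenation of these words annihilates $\sum_iD_i$.

(ii) If one word annihilates $D$ and a second annihilates $D^\perp$, then the reversal of the second, followed by the first, is annihilating.

*Proof.* In (i), each word fixes the later subspaces pointwise. In (ii), reversing a word transposes its matrix, so the reversed word has range in $D$. ∎

*Proof of Proposition 1.* Orthogonality gives $\sum_i\mu_i\mu_i^T/\|\mu_i\|^2=I$. Both levels satisfy $t^2=(a+a')t-aa'$, so the diagonal of this identity gives

$$(a+a')\sum_i\mu_i/\|\mu_i\|^2=\alpha\mathbf 1$$

for some scalar $\alpha$. Multiplying by $\mu_i^T$ shows that $\alpha\ne0$ and that all $\mu_i$ have the same sum $r$. They therefore have the same squared norm $N=(a+a')r-aa'n$. Parseval's identity for $\mathbf 1$ gives $N=r^2$. Hence $(a+a')^2-4aa'n=(2r-a-a')^2$. ∎

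## Appendix II. Proof of Theorems 1 to 4

### A. Proof of Theorem 1

Let $u_M$ be the largest norm of a letter. While $u=\mu$, the component $\Pi_\mu x$ is constant, and $z=\mu^Tx$ satisfies

$$\dot z=-\|\mu\|^2\sum_{p\in\mathbf P}\lceil z\rfloor^p,\qquad \|\mu\|\ge1.$$

Call an interval *complete* if $z$ vanishes at its end. A complete interval maps $x$ to $\Pi_\mu x$.

Put $z_0=((1-p_m)\tau)^{1/(1-p_m)}$. On an incomplete interval, $|z|^{1-p_m}$ decreases by at least $z_0^{1-p_m}$. Thus $|z|>z_0$ initially, and $z^2$ decreases by at least $z_0^2$. This has two consequences:

- If $\|x(0)\|\le z_0/u_M$, every interval is complete.
- A solution with initial error $x_0$ has at most $u_M^2\|x_0\|^2/z_0^2$ incomplete intervals.

Apply the first consequence to small multiples of $e_1,\dots,e_n$. If these solutions all reach zero, an initial segment of the regressor is annihilating. So properties 1 and 2 each imply property 3.

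By the second consequence, among $\lfloor u_M^2\|x_0\|^2/z_0^2\rfloor+1$ disjoint occurrences of an annihilating word, one has only complete intervals and brings the error to zero. This proves GUFTS for the periodic regressor. It also proves property 2, since a random sequence almost surely contains infinitely many disjoint occurrences.

If $p_M>1$, every interval ends with $|z|\le z_1:=((p_M-1)\tau)^{-1/(p_M-1)}$. It then acts as $\Pi_\mu$ up to an error of norm at most $z_1$. After an annihilating word of length $\ell$ we have $\|x\|\le\ell z_1$, whatever the initial error. Together with the previous bound, this proves UFxTS. ∎

### B. Proof of Theorem 2

Fix $a\in A$. Every letter is congruent to $a\mathbf 1$ modulo $d$, and $\gcd(a,d)=1$.

If $\mu^T\nu\ne0$, then $\Pi_\nu$ maps $\mu^\perp$ bijectively onto $\nu^\perp$. So when no two letters are orthogonal, every non-empty product has rank $n-1$. This applies if $d\nmid n$, because $\mu^T\nu\equiv na^2\pmod d$.

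It remains to consider $d$ even and $n/d$ an odd integer. Then $\|\mu\|^2\equiv na^2\pmod{2d}$, so $\|\mu\|^2/d$ is odd. Let $\mathbb Z_{(2)}$ be the ring of fractions with odd denominator, and put

$$E=\{v\in\mathbb Z_{(2)}^n:\mathbf 1^Tv\in d\,\mathbb Z_{(2)}\}.$$

All letters belong to $E$, and $\mu^Tv/\|\mu\|^2\in\mathbb Z_{(2)}$ for $v\in E$. Hence $\Pi_\mu$ preserves $E$ and changes $v$ modulo 2 only by a multiple of $\mathbf 1$.

Let $K$ be the kernel of a product, which is a rational subspace. By the preceding paragraph, every element of $K\cap\mathbf 1^\perp\cap\mathbb Z^n$ is congruent to $0$ or $\mathbf 1$ modulo 2. This lattice is a direct summand of $\mathbb Z^n$, so its rank equals the dimension of its reduction modulo 2. Therefore $\dim K\le2$.

Finally, the kernels of the initial segments of a regressor are nested, and small errors evolve by exact projections (Appendix II-A). ∎

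### C. Proof of Theorem 3

Necessity is Theorem 2. The case $A=\{-1,1\}$ is Theorem 4, whose proof is independent of this one. We may therefore assume that $d^*\mid n$ and

$$\Delta:=\gcd\{a^2-a'^2:a,a'\in A\}\ne0.$$

Fix $a\in A$. We repeatedly use

$$\mu^Tv\equiv a\,\mathbf 1^Tv\pmod{d^2}\qquad(\mu\in A^n,\ v\in d\mathbb Z^n). \tag{2}$$

Since both signs occur, there are $s$ and $\rho\in A^s$ such that $\rho$ has sum zero and contains every level at least twice. Put $L=|A|(s+d+1)$.

**Lemma 1.** Let the coordinates be partitioned into sets $S$ and $F$ and blocks of size $s$, each block being declared *flat* or *balanced*. Assume $|F|\ge L$ and $|S|,|F|\le L+3s$, with at least $n/(3s)$ blocks of each kind. Call a letter *admissible* if it is constant on each flat block and has sum zero on each balanced block. If $n$ is large in terms of $A$, then $\mathbb R^S$ is annihilated by a word of $O(n)$ admissible letters. △

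We first deduce the theorem. Partition the coordinates into $F_1$, $F_2$ and two equally large families $\mathcal B_1,\mathcal B_2$ of blocks, with $L\le|F_i|<L+2s$. For $B\in\mathcal B_1$ let $D_B$ be the zero-sum vectors in $\mathbb R^B$. For $B\in\mathcal B_2$ let it be the constant vectors in $\mathbb R^B$. Put

$$D=\mathbb R^{F_1}\oplus\bigoplus_BD_B.$$

For each block $B$, apply Lemma 1 with $S=F_1\cup B$ and $F=F_2$. The remaining blocks of $\mathcal B_1$ are flat and those of $\mathcal B_2$ are balanced. The letters obtained are orthogonal to $D_{B'}$ for $B'\ne B$. By Proposition 2(i), a word of length $O(n^2)$ annihilates $D$. The space $D^\perp$ has the same form with the indices 1 and 2 exchanged, so Proposition 2(ii) proves the theorem.

*Proof of Lemma 1.* Constants in $O(\cdot)$ depend only on $A$. Those in $O_g(\cdot)$ may also depend on an integer $g$. We choose $g$ large in terms of $A$, and then $n$ large in terms of $g$. In particular, $O_g(\sqrt n)$ is $O(n)$.

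**Step 1: choice of the norm.** Write $-d=\sum_{i=1}^J(a_i'-a_i)$ with levels $a_i,a_i'$, and put

$$\lambda=\frac1d\sum_{i=1}^J(a_i'^2-a_i^2)\in\mathbb Z.$$

If $d$ is even, all levels are odd and $\lambda$ is even. If $d$ is odd, so is $\Delta$. Fix an integer $Q\ge5J$ that is coprime to $\Delta$, and even if $d$ is odd. Put $H=Qd^3/\gcd(d,2)$.

We check that $\gcd(\Delta,H)\mid d^*$. Let $q$ be a prime with $q^e$ exactly dividing $d$, $e\ge1$. Choose two levels whose difference is exactly divisible by $q^e$. Their sum is congruent to $2a$ modulo $q^e$. So the exponent of $q$ in $\Delta$ is at most $e$ if $q$ is odd, and at most $e+1$ if $q=2$ and $e\ge2$. If $q=2$ and $e=1$, the exponent of 2 in $d^3/2$ is $e+1$. This proves the assertion.

Take a multiset of $n$ levels whose multiplicities are $n/s$ times those in $\rho$, up to $O(1)$. Its sum of squares is congruent to $na^2$ modulo $\Delta$, hence divisible by $\gcd(\Delta,H)$. Changing $O(1)$ entries adds $\Delta$ to this sum. After fewer than $H$ such changes, the sum of squares $N$ is divisible by $H$. Thus

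$$Qd^3\mid2N,\qquad d^2\mid N,\qquad QN\text{ and }Q\lambda\text{ are even}. \tag{3}$$

An admissible letter is *standard* if its entries form this multiset. By (2), any two standard letters have inner product divisible by $d^2$.

**Step 2: a few orthogonal letters.** List the $s^{|S|}$ vectors obtained by choosing, for each coordinate in $S$, one of the $s$ entries of $\rho$. Repeat this list at least three times to obtain $\pi_1,\dots,\pi_g$. Then

$$\sum_i\pi_i=0,\qquad\sum_i\pi_i\pi_i^T=\gamma I,\qquad\gamma=g\|\rho\|^2/s. \tag{4}$$

The $\pi_i$ exhaust $A^S$. They generate a group $\Lambda$ that contains $d\mathbb Z^S$.

We construct mutually orthogonal standard letters $\nu_1,\dots,\nu_g$ with $\nu_i=\pi_i$ on $S$.

A *cell* is a set of $(s!)^g$ balanced blocks on which $(\nu_1,\dots,\nu_g)$ runs through all $g$-tuples of permutations of $\rho$. Form seven *reservoirs* $\mathcal R_0,\dots,\mathcal R_6$ of $2m$ cells each, with $m$ maximal. Each has at least $n/(22s)$ blocks. Put $\rho$ on the remaining balanced blocks.

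Arrange the flat blocks in groups of $s^g$, on which the letters run through all $g$-tuples of entries of $\rho$. Give the remaining flat blocks arbitrary levels. Distinct $\nu_i$ are orthogonal on every cell and on every full group.

On $F$, use each level at least $d+1$ times, with the multiplicity modulo $s$ required by a standard letter. This is possible because $|F|\ge L$. Changing $O_g(1)$ flat blocks now makes each $\nu_i$ standard. For $i\ne r$, the product $\nu_i^T\nu_r$ is then $O_g(1)$ and divisible by $d^2$.

Let $l,l'$ be the first two coordinates of a balanced block $B$, and put $\xi_{B,i}=\nu_i(l)-\nu_i(l')$. Exchanging these two entries of $\nu_r$ adds to it the *switch*

$$\phi_{B,r}=-\xi_{B,r}(e_l-e_{l'}),\qquad \nu_i^T\phi_{B,r}=-\xi_{B,i}\xi_{B,r}.$$

A switch preserves admissibility and the multiset of entries. For a uniformly random block of a cell, the $\xi_{B,i}$ are independent, identically distributed and symmetric, with support $A-A$.

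Switching $\nu_r$ on a block where only $\xi_{B,i}$ and $\xi_{B,r}$ are non-zero changes only the product $\nu_i^T\nu_r$. These changes occur with both signs and generate $d^2\mathbb Z$. So $O_g(1)$ switches, on distinct blocks of $\mathcal R_0$, make the letters orthogonal.

For $l\in S$, the word $\nu_1,\dots,\nu_g$ maps $QNe_l$ to

$$W_l=Q\Big(Ne_l-\sum_i\pi_i(l)\nu_i\Big).$$

This vector is orthogonal to all $\nu_i$. By (4), it is also orthogonal to $e_j$ and $W_j$ for $j\in S\setminus\{l\}$. Moreover, for every letter $\mu$, (2)–(4) give

$$(\mu^TW_l)_{l\in S}=Q\Big(N\mu|_S-\sum_i\big(\mu^T(\nu_i-\nu_1)\big)\pi_i\Big)\in Qd^2\Lambda. \tag{5}$$

Fix $j\in S$. By Proposition 2(i), it suffices to annihilate $W_j$ with $O(n)$ admissible letters orthogonal to all $W_l$, $l\ne j$.

**Step 3: correcting a letter.** Given $w\in\mathbb Z^n$ and $c\in\mathbb Z$, the *defect* $Y\in\mathbb Z^S$ of a letter $\mu$ is

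$$Y(j)=\mu^Tw-c\|\mu\|^2,\qquad Y(l)=\mu^TW_l\quad(l\ne j).$$

A letter with zero defect maps $w$ to $w-c\mu$, lowers its squared norm by $c^2\|\mu\|^2$, and is orthogonal to the other $W_l$.

*Claim.* Given $M$, let $g$ be large in terms of $A$ and $M$. Suppose that on one of $\mathcal R_1,\dots,\mathcal R_6$ we have $\mu=\nu_r$, with $r\in\{1,2\}$, and $w=W_j+\beta_1\nu_1+\beta_2\nu_2$, with integers $|\beta_i|\le2$. Suppose also that $\|Y\|\le Mn$ and

$$\mu^T(w-c\mu-W_j)\equiv0\pmod{d^2\gcd(Qd,\beta_1,\beta_2)}. \tag{6}$$

Then switching $\mu$ on a suitable set of blocks of that reservoir makes its defect zero.

To prove this, put $\beta_i=0$ for $i\ge3$ and $v_i=Q\pi_i-\beta_ie_j$. The switch on $B$ adds to the defect the vector

$$X_B=\xi_{B,r}\sum_i\xi_{B,i}v_i.$$

Blocks with at most two non-zero $\xi_{B,i}$ show that the $X_B$ generate the group $d^2\sum_i\mathbb Zv_i$. Every element of $A^S$ occurs among $\pi_3,\dots,\pi_g$, so this group is

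$$d^2(Q\Lambda+\mathbb Z\beta_1e_j+\mathbb Z\beta_2e_j).$$

By (5) and (6), it contains $Y$.

For a unit vector $\omega$ and a random block, $\omega^TX_B=Z+O(1)$, where $Z=\xi_{B,r}\sum_{i\ge3}\xi_{B,i}\,\omega^Tv_i$. The variable $Z$ is symmetric. By (4), $\mathbb EZ^2$ is of order $g$ and $\mathbb EZ^4=O(g^2)$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}$. Hence

$$\sum_B\max(\omega^TX_B,0)\ge(\varepsilon\sqrt g-O(1))\,n,$$

with $\varepsilon>0$ depending only on $A$.

The left side is the support function of the convex set $\{\sum_B\alpha_BX_B:0\le\alpha_B\le1\}$. Also $\sum_BX_B=O(n)$. For large $g$ this set therefore contains $-2Y-\frac12\sum_BX_B$. Thus $-Y=\sum_B\alpha_BX_B$ with all $\alpha_B\in[\frac14,\frac34]$.

There are $(s!)^g$ types of block, each occurring $2m$ times. Round the total coefficient of each type to an integer. The remainder is $O_g(1)$ and lies in the group generated by the $X_B$, so it is an integer combination with coefficients $O_g(1)$. For large $n$ the corrected coefficients lie in $[0,2m]$. This proves the Claim.

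All defects below are $O(n)$, with constants independent of $g$. This fixes $M$, and then $g$.

**Step 4: three preliminary letters.** These letters reduce the modulus in (6) to $d^2$. Choose levels $a_0,a_0'$ such that $\kappa=a_0'-a_0$ satisfies $\kappa/d\equiv N/d^2\pmod2$. Choose distinct $f,f'\in F$ with $\nu_1(f)=a_0$ and $\nu_2(f')=a_0'$.

Apply the Claim three times. In the $i$th application use $\mathcal R_i$, and call the sum of the switches $\sigma_i$. Each defect is $O(n)$ because $\nu_1,\nu_2\perp W_l$ for all $l\in S$.

1. Take $w=W_j$, $c=2$ and $\mu=\nu_1$. Condition (6) is $Qd^3\mid2N$. We obtain $\eta_1=\nu_1+\sigma_1$.

2. Take $w=W_j-2\eta_1$, $c=-1$ and $\mu=\nu_1+\kappa e_f$. Here $\beta_1=-2$. The left side of (6) is $\|\mu-\eta_1\|^2-N=\kappa^2+\|\sigma_1\|^2-N$, which is divisible by $2d^2$. We obtain $\eta_2=\nu_1+\kappa e_f+\sigma_2$.

3. Take $w=W_j-2\eta_1+\eta_2$, $c=-1$ and $\mu=\nu_2-\kappa e_{f'}$. Here $\beta_1=-1$. The vector $\mu+\eta_2-2\eta_1$ lies in $d\mathbb Z^n$ and has sum zero, so (6) follows from (2).

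The resulting vector is

$$w_0=b+QNe_j-2\sigma_1+\sigma_2+\sigma_3+\kappa(e_f-e_{f'}),$$

where

$$b=-Q\sum_i\pi_i(j)\nu_i-\nu_1+\nu_2.$$

The word $\nu_1,\dots,\nu_g$ annihilates $b$, so it remains to carry $w_0$ to $b$. Since each $\sigma_i$ has bounded entries and cancelled a defect of size $O(n)$,

$$\sigma_i^TW_l=O(n)\quad(l\in S),\qquad\sigma_i^Tb=O(n). \tag{7}$$

The coefficients of the $\nu_i$ in $b$ sum to zero, so $\|b\|^2\in2N\mathbb Z$. Also $\|w_0\|^2=Q^2N(N-\gamma)-6N$, and $\gamma$ is even by (4). By (3), the equation

$$\|w_0\|^2-\|b\|^2=2NT+QN\lambda \tag{8}$$

defines an integer $T=Q^2N/2+O_g(1)$.

**Step 5: an approximate trajectory.** We define admissible letters $\bar\mu_1,\dots,\bar\mu_{2T}$ and put

$$c_t=(-1)^{t+1},\qquad\bar w_0=w_0,\qquad\bar w_t=\bar w_{t-1}-c_t\bar\mu_t.$$

Thus the $k$th *pair* of letters adds $\bar\mu_{2k}-\bar\mu_{2k-1}$ to the vector. Initially let each $\bar\mu_t$ equal $\nu_1$ on $\mathcal R_1\cup\mathcal R_2$ and $\nu_2$ elsewhere. Then make three modifications, on disjoint sets of coordinates.

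*(a) On $\mathcal R_1\cup\mathcal R_2\cup\mathcal R_3$.* Add $\sigma_2+\sigma_3$ to $\bar\mu_1$, and add $\sigma_1$ to $\bar\mu_2$ and $\bar\mu_4$. This removes the $\sigma_i$ from $w_0$.

*(b) On $F\cup\{j\}$.* By permuting the entries on this set, we can prescribe the first letter of a pair at up to $d+1$ places. The second letter is obtained by changing the levels at those places. In the first pair, remove $\kappa(e_f-e_{f'})$ by exchanging two levels.

Now fix distinct $f_1,\dots,f_d\in F$. Given $i\le J$, use $d$ pairs to add $(a_i'-a_i)(e_j-e_{f_r})$ for $r=1,\dots,d$, each by an exchange. Use one more pair to add $(a_i'-a_i)\sum_re_{f_r}$. Its second letter has squared norm $N+d(a_i'^2-a_i^2)$.

Doing this for $i=1,\dots,J$ is a *round*. A round adds $-d^2e_j$, and the squared norms of its letters exceed $N$ by $d^2\lambda$ in total. Perform $QN/d^2$ rounds. They need at most $2JQN\le T-2$ pairs, which we spread evenly over $k=3,\dots,T$.

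*(c) On $\mathcal R_4$.* Number the cells in couples $i=0,\dots,m-1$. Let $\Phi_i$ and $\Phi_i'$ be the sums of $\phi_{B,2}$ over the two cells of couple $i$. Both are orthogonal to $\nu_r$ for $r\ne2$. The difference $\Psi_i=\Phi_i-\Phi_i'$ is orthogonal to every $\nu_r$, hence to $b$ and all $W_l$. The common value $\psi=\|\Psi_i\|^2$ is $O_g(1)$, and $m\psi$ is of order $n$ uniformly in $g$.

Put $\vartheta_k=k/T$ and

$$r_k=\min\Big\{k,\ T-k,\ QN\sqrt{\frac{\vartheta_k(1-\vartheta_k)}{m\psi}}\Big\},\qquad h_{k,i}=\Big\lfloor r_k+\frac im\Big\rfloor.$$

The sequence $r_k$ is concave and lies between $0$ and $\min(k,T-k)$, so its increments lie in $[-1,1]$. Hence in each pair the $h_{k,i}$ change by at most one, all in the same direction. Where $h_{k,i}=h_{k-1,i}+1$, add $\Phi_i'$ to $\bar\mu_{2k-1}$ and $\Phi_i$ to $\bar\mu_{2k}$. For a decrease, do the opposite.

The square of the third term in the minimum is $O(\min(k,T-k))$, so it differs from $r_k^2$ by $O(1)$. Since $\sum_ih_{k,i}=\lfloor mr_k\rfloor$ and $|h_{k,i}-r_k|\le1$, we have $\sum_ih_{k,i}^2=mr_k^2+O(m+r_k)$. As $r_k=O(\sqrt n)$, this gives

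$$\psi\sum_ih_{k,i}^2=Q^2N^2\vartheta_k(1-\vartheta_k)+O(n). \tag{9}$$

After these modifications every odd-numbered letter is standard, and

$$\bar w_{2k}=b+K_ke_j+\zeta_k+\sum_ih_{k,i}\Psi_i,\qquad K_k=QN(1-\vartheta_k)+O(1). \tag{10}$$

Here $\zeta_k$ is a bounded vector on $F$ plus, for $k\le1$, a bounded combination of the $\sigma_i$. The vector $\bar w_{2k}-W_j$ lies in $d\mathbb Z^n$ and has sum divisible by $d^2$. Finally, $\bar w_{2T}=b$ and $\sum_t\|\bar\mu_t\|^2=2NT+QN\lambda$.

**Step 6: the errors of this trajectory.** Define

$$E_t=\|\bar w_t\|^2+\sum_{i\le t}\|\bar\mu_i\|^2-\|w_0\|^2.$$

By (8), $E_{2T}=0$. We show that

$$E_t=O(n),\qquad\bar w_t^TW_l=O(n)\quad(l\ne j). \tag{11}$$

For $t=2k$, the second estimate follows from (7) and (10). Using also (9) and $b(j)=O_g(1)$, we get

$$\|\bar w_{2k}\|^2-\|b\|^2=(1-\vartheta_k)\big(Q^2N^2+2QNb(j)\big)+O(n).$$

Comparison with $k=0$ shows that this equals $(1-\vartheta_k)(\|w_0\|^2-\|b\|^2)+O(n)$. Since $\sum_{i\le2k}\|\bar\mu_i\|^2=2Nk+O(n)$, equation (8) gives $E_{2k}=O(n)$.

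For $t=2k+1$ we have $E_t=E_{2k}+2N-2\bar\mu_t^T\bar w_{2k}$. It therefore suffices to bound $\bar\mu_t^TW_l$ and $\bar\mu_t^T\bar w_{2k}$ by $O(n)$.

The difference $\bar\mu_t-\nu_2$ consists of a bounded vector on $F\cup\{j\}$, possibly $\sigma_2+\sigma_3$, and vectors with bounded entries on whole cells that are orthogonal to $\nu_3,\dots,\nu_g$. Hence $\bar\mu_t^TW_l=O(n)$ for every $l\in S$, including $l=j$.

By (10), the vector $\bar w_{2k}-W_j-\sum_ih_{k,i}\Psi_i$ has $\ell^1$ norm $O(n)$. Only the couples that change in this pair contribute to $\bar\mu_t^T\sum_ih_{k,i}\Psi_i$, and they all change in the same direction. So (9) gives

$$\Big|\bar\mu_t^T\sum_ih_{k,i}\Psi_i\Big|\le\psi\,\Big|\sum_i(h_{k+1,i}^2-h_{k,i}^2)\Big|=O(n).$$

This proves (11).

**Step 7: the exact trajectory.** We choose sums of switches $\chi_t$, in $\mathcal R_5$ for odd $t$ and in $\mathcal R_6$ for even $t$, with $\chi_0=\chi_{2T}=0$. Put

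$$\mu_t=\bar\mu_t+\chi_{t-1}+\chi_t,\qquad w_t=\bar w_t-c_t\chi_t.$$

Then $\mu_t$ is admissible, $\|\mu_t\|=\|\bar\mu_t\|$, and $w_t=w_{t-1}-c_t\mu_t$. We require $\mu_t$ to have zero defect for $(w_{t-1},c_t)$.

Suppose this holds up to time $t-1$. Then $w_{t-1}\perp W_l$ for $l\ne j$, and $\|w_{t-1}\|^2=\|w_0\|^2-\sum_{i<t}\|\bar\mu_i\|^2$. The letter $\mu=\bar\mu_t+\chi_{t-1}$ satisfies $w_{t-1}-c_t\mu=\bar w_t$, so its defect is

$$Y(j)=-c_tE_t/2,\qquad Y(l)=-c_t\,\bar w_t^TW_l.$$

This is $O(n)$ by (11). On the reservoir assigned to $t$ we have $\mu=\nu_2$, $\beta_1=-1$ and $\beta_2\in\{0,1\}$. Condition (6) therefore reads

$$\mu^T(\bar w_t-W_j)\equiv0\pmod{d^2}.$$

For even $t$ it follows from (2). For odd $t$, write $\bar w_t=\bar w_{t-1}-\bar\mu_t$ and use also that $\mu$ and $\bar\mu_t$ are standard.

The Claim thus provides $\chi_t$ for $t<2T$. At $t=2T$ the defect is already zero, because $E_{2T}=0$ and $b\perp W_l$. So $\mu_1,\dots,\mu_{2T}$ carries $w_0$ to $b$. Altogether, $W_j$ is annihilated by $3+2T+g=O(n)$ admissible letters orthogonal to the other $W_l$. ∎

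### D. Proof of Theorem 4

Necessity is Theorem 2. For $n=1,2,4,12$, use the rows of a Hadamard matrix [7]. If $(\mu_k)$ is annihilating in dimension $n$, then the letters $(\mu_k,\mu_k)$ followed by the letters $(\mu_k,-\mu_k)$ are annihilating in dimension $2n$, as in Sylvester's doubling. It therefore suffices to take $n=4m$ with $m\ge5$ odd.

Group the coordinates into $2m$ pairs and put $f_i^\pm=e_{2i-1}\pm e_{2i}$. Below we construct a word of length $2m$ that annihilates $f_1^+$ and has letters orthogonal to all $f_i^-$, $i\ne2$.

Signed permutations of this word annihilate, in turn, $f_1^+,f_1^-,f_3^-,\dots,f_{2m}^-$, each with letters orthogonal to the later vectors. The span $D$ of these vectors is thus annihilated by $4m^2$ letters. The space $D^\perp$ is spanned by $f_2^+,f_2^-,f_3^+,\dots,f_{2m}^+$, so it is the image of $D$ under a signed permutation. Proposition 2 gives an annihilating word of length $8m^2=n^2/2$.

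For the construction it suffices to find $w_0=2mf_1^+,w_1,\dots,w_{2m}$, with equal entries on every pair except the second, such that

$$w_{j-1}-w_j\in\{\pm1\}^n,\qquad\|w_j\|^2=n(2m-j). \tag{12}$$

Indeed, $\mu=w_{j-1}-w_j$ then satisfies $\mu^Tw_{j-1}=n$, so $\Pi_\mu w_{j-1}=w_j$.

Give both entries of the first pair the value $2m-j$. On the other coordinates put $w_{2m-j}=w_j$, so that only $j\le m$ has to be considered. On the second pair put

$$\eta_0=(0,0),\qquad \eta_j=\begin{cases}(1,1),&j\equiv1\pmod4,\\(3,1),&j\equiv3\pmod4,\\(2,2),&j\ge2\text{ even}.\end{cases}$$

Let $L=m-1$, which is even and at least 4. List the values on the remaining $2L$ pairs as $U_j,V_j\in\mathbb Z^L$. The norm condition in (12) becomes

$$\|U_j\|^2+\|V_j\|^2=G_j:=j(2m-j)-\tfrac12\|\eta_j\|^2.$$

Take $U_0=V_0=0$ and $U_1=V_1=\mathbf 1$. Direct calculation gives $G_j\equiv2L\pmod8$ for odd $j$ and $G_j\equiv0\pmod4$ for even $j$. Also $G_2=4L-4$, and for $2\le i,j\le m$,

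$$3L\le G_j\le L^2+2L,\qquad|G_i-G_j|\le2L\ \text{ if }|i-j|=1. \tag{13}$$

Consider the non-increasing vectors in $\mathbb Z_{\ge0}^L$ whose entries have a common parity and differ by at most 2. For each parity they form a chain, in which the successor raises one smallest entry $t$ to $t+2$. For $2\le j\le m$, let $U_j$ be the last vector in the chain with the parity of $j$ such that $\|U_j\|^2\le G_j-2L$. It exists by (13).

Its smallest entry satisfies $t\le\sqrt L\le L/2$. Passing to the successor adds $4t+4$ to the squared norm, so

$$2L\le G_j-\|U_j\|^2<4L+4.$$

For even $j$ this remainder is $4r$ with $L/2\le r\le L$. Let $V_j$ consist of $r$ twos followed by zeros. For odd $j$ it is $L+8r$ with $0\le r\le L/2$. Let $V_j$ consist of $r$ threes followed by ones. The norm condition now holds, and consecutive $V_j$ differ by $\pm1$ in every entry.

The same is true of $U_1$ and $U_2$, since $\|U_2\|^2<4L$ forces the entries of $U_2$ into $\{0,2\}$. Finally, let $i,j\ge2$ with $|i-j|=1$, and let $U^+$ be the successor of $U_i$. Then $\|U^+\|^2>G_i-2L\ge L$. Its entries are either all positive or all in $\{0,2\}$, so their sum is at least $L/2$. By (13),

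$$\|U^++\mathbf 1\|^2>G_i\ge G_j-2L.$$

Since $U^++\mathbf 1$ is the successor of $U_i+\mathbf 1$, we get $U_j\le U_i+\mathbf 1$ entrywise. Exchanging $i$ and $j$, and using the opposite parities, shows that every entry changes by $\pm1$. This proves (12). ∎
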